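\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\Pm}{\mathcal{P}_{\mu}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\title{Exact Conditions for the Existence of a Generalized R\'enyi Divergence of Any Real Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
R\'enyi divergence can be generalized by using a deformed exponential $\varphi$ and normalizing along a positive function $u_0$. Vigelis, Andrade and Cavalcante decided which finite-valued $\varphi$ admit a suitable $u_0$, for orders in $(0,1)$ and for a non-atomic or counting measure. We determine all $u_0$ for which the divergence is defined and finite on every pair of positive densities, for every real order, and we allow $\varphi$ to reach $+\infty$. The measure is any $\sigma$-finite measure not reduced to finitely many atoms, and $\varphi^{-1}$ is assumed not to be affine on the whole range of the densities. For orders in $(0,1)$ the condition is a pointwise bound on the derivative of $\varphi$. For non-atomic and counting measures it says that $u_0$ lies in an explicit Orlicz space. If it fails, the divergence takes a positive value only on a meagre set of pairs. For the other orders $\varphi$ must vanish on a half-line. Among such $\varphi$, a condition of $\Delta_2$ type decides whether one function $u_0$ serves all orders.
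\end{abstract}

\section{Introduction}

A statistical divergence quantifies how far one probability distribution lies from another. The divergences of R\'enyi \cite{Renyi} form a one-parameter family with the Kullback--Leibler divergence as a limit case. Orders on both sides of $1$ are used in information theory \cite{Erven}.

All these quantities are built from the exponential and the logarithm. Naudts \cite{Naudts} developed a theory in which both functions are deformed, and which covers the exponentials of Tsallis and Kaniadakis. Non-parametric models based on particular deformations were studied by Pistone \cite{Pistone}, Loaiza and Quiceno \cite{Loaiza}, and Montrucchio and Pistone \cite{Montrucchio}. A general construction, the $\varphi$-families, is due to Vigelis and Cavalcante \cite{VC}, who also examined the role of the $\Delta_2$-condition in these families \cite{VCDelta}. De Souza, Vigelis and Cavalcante \cite{Souza} introduced the corresponding generalization of R\'enyi divergence. Deformed exponentials that vanish on a half-line were considered in this context in \cite{Vieira}. The generalized divergence is defined by an equation that need not have a solution. This paper determines when it has one.

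Let $(T,\Sigma,\mu)$ be a $\sigma$-finite measure space, and let $\Pm$ be the set of strictly positive probability densities, with the $L^1$ distance. By a \emph{deformed exponential} we mean a continuous convex function $\varphi\colon\R\to[0,\infty]$ with limit $0$ at $-\infty$ and limit $\infty$ at $+\infty$. The value $+\infty$ is allowed, so Tsallis exponentials of index greater than $1$ are included. We write
\[
a=\inf\{u:\varphi(u)>0\},\qquad \ell=\varphi^{-1}\colon(0,\infty)\to\R,\qquad h(x)=\varphi'_-(\ell(x)),
\]
where $\varphi'_-$ is the left derivative. The function $h$ is positive, finite, non-decreasing and left-continuous.

Fix a measurable $u_0\colon T\to(0,\infty)$. For $p,q\in\Pm$ and $\alpha\in\R\setminus\{0,1\}$, consider the equation
\begin{equation}\label{eq:kappa}
\int_T\varphi\bigl(\alpha\ell(p)+(1-\alpha)\ell(q)+\kappa u_0\bigr)\,d\mu=1 .
\end{equation}
It has at most one real solution $\kappa=\kappa(\alpha)$. When the solution exists, the generalized R\'enyi divergence is
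\[
\mathcal{D}^{(\alpha)}_\varphi(p\parallel q)=\frac{\kappa(\alpha)}{\alpha(1-\alpha)} .
\]
The orders $0$ and $1$ are defined by the limits $\alpha\downarrow0$ and $\alpha\uparrow1$. For $\varphi=\exp$, $u_0=1$ and $\alpha>0$, this is R\'enyi divergence divided by $\alpha$.

We call $u_0$ \emph{admissible for the order $\alpha\notin\{0,1\}$} if \eqref{eq:kappa} has a solution for all $p,q\in\Pm$. We call it admissible for the order $0$ or $1$ if it is admissible for all orders in $(0,1)$ and the corresponding limit exists and is finite for all $p,q$. Exchanging $p$ and $q$ shows that $\alpha$ and $1-\alpha$ have the same admissible functions.

The closest earlier work is that of Vigelis, Andrade and Cavalcante \cite{VAC}. For finite-valued $\varphi$ and $\alpha\in(0,1)$, they study the condition
\begin{equation}\label{eq:VAC}
\int_T\varphi(c)\,d\mu<\infty\quad\Longrightarrow\quad\int_T\varphi(c+\lambda u_0)\,d\mu<\infty\ \text{ for all }\lambda>0 ,
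\end{equation}
where $c$ ranges over measurable functions. For non-atomic measures they relate it to the solvability of \eqref{eq:kappa}. For non-atomic and counting measures they express it by a finite-difference inequality with an auxiliary function. Their main results are that a function $u_0$ satisfying \eqref{eq:VAC} always exists for the counting measure on $\mathbb N$, and exists for a non-atomic measure exactly when
\begin{equation}\label{eq:VAC2}
\limsup_{u\to\infty}\frac{\varphi(u)}{\varphi(u-\lambda_0)}<\infty\quad\text{for some }\lambda_0>0 .
\end{equation}

To treat all measures together, split $T$ into a non-atomic part $T_c$ and disjoint atoms $A_1,A_2,\dots$ of masses $w_1,w_2,\dots$. Put $w=0$ on $T_c$ and $w=w_i$ on $A_i$, and let $w_*=\operatorname{ess\,inf}w$. We assume throughout that
\begin{equation}\label{eq:N}
\text{$T$ is not a finite union of atoms, and $h$ is not constant on $(0,1/w_*)$,}
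\end{equation}
with $1/0=\infty$. If $T$ is a finite union of atoms, \eqref{eq:kappa} is always solvable by the intermediate value theorem. Otherwise all densities take values in $(0,1/w_*)$, and if $h$ is constant there, then $\kappa=0$ solves \eqref{eq:kappa} for all $u_0$ and all $\alpha\in(0,1)$. This second case has to be excluded from \cite[Proposition~3]{VAC} as well, as $\varphi(u)=\max(u,0)$ and a non-integrable $u_0$ show.

We say that $G\colon T\times(0,\infty)\to[0,\infty)$ has \emph{linear growth} if there are $K>0$ and an integrable $g\ge0$ such that, for almost every $t$,
\begin{equation}\label{eq:lin}
G(t,x)\le Kx+g(t)\qquad\text{for all $x>0$ with }Kx\,w(t)\le1 .
\end{equation}
The constant $K$ can always be increased, so sums of such functions have linear growth. We apply the definition to $u_0(t)h(x)$ and, when $a>-\infty$, to
\[
G_\lambda(t,x)=\bigl(\ell(x)-a-\lambda u_0(t)\bigr)_+h(x),\qquad\lambda\ge0 .
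\]
The function $G_0$ depends only on $x$. For $x=\varphi(u)$ we have $G_0(x)/x=(u-a)\varphi'_-(u)/\varphi(u)$, so a bound on this quotient is a $\Delta_2$-condition in differential form.

\begin{thm}\label{thm:main}
Let $\mu$ be a $\sigma$-finite measure and $\varphi$ a deformed exponential satisfying \eqref{eq:N}.
\begin{itemize}
\item[(a)] Let $\alpha\in(0,1)$. Then $u_0$ is admissible if, and only if, $u_0h$ has linear growth. Such a function exists if, and only if, $\mu$ is purely atomic or $\limsup_{x\to\infty}h(x)/x<\infty$.
\item[(b)] Let $\alpha\notin[0,1]$. Then $u_0$ is admissible if, and only if, $a>-\infty$ and $G_\lambda$ has linear growth for every $\lambda>0$. Such a function exists if, and only if, $a>-\infty$ and, in addition, $\mu$ is purely atomic or $\limsup_{x\to\infty}G_0(x)/x<\infty$.
\item[(c)] Let $\alpha\in\{0,1\}$. Then $u_0$ is admissible if, and only if, $a>-\infty$ and both $u_0h$ and $G_0$ have linear growth. Such a function exists if, and only if, $a>-\infty$ and $G_0$ has linear growth.
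\end{itemize}
The functions in (c) are exactly those admissible for one order in $(0,1)$ and one order outside $[0,1]$. They are admissible for every real order.
\end{thm}

For finite-valued $\varphi$, the bound on $h(x)/x$ in (a) is equivalent to \eqref{eq:VAC2}. Indeed, convexity gives $\lambda_0h(\varphi(u-\lambda_0))\le\varphi(u)$, while $h(x)\le Cx$ for large $x$ gives $\ell(e^Cx)\ge\ell(x)+1$ for large $x$. So the existence results of \cite{VAC} are two cases of (a). We further show that a failure in (a) affects the generic pair of densities, and that the criterion in (a) describes an Orlicz space for non-atomic and counting measures.

The limit orders were computed in \cite{Souza} (see \cite[Proposition~1]{VAC}) for continuously differentiable $\varphi$, assuming that $\varphi(\alpha\ell(p)+(1-\alpha)\ell(q))$ stays integrable for $\alpha$ slightly outside $[0,1]$. Part (c) rests on the following statement, which does not need that assumption.

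\begin{prop}\label{prop:limit}
Suppose that $u_0$ is admissible for the orders in $(0,1)$. For all $p,q\in\Pm$, the limit $\mathcal{D}^{(1)}_\varphi(p\parallel q)$ exists in $[0,\infty]$. It is finite if, and only if,
\begin{equation}\label{eq:finite}
\int_Th(p)\bigl(\ell(p)-\ell(q)\bigr)_+\,d\mu<\infty .
\end{equation}
If $h$ is continuous, the limit equals the $\varphi$-divergence of \cite{VC}, that is,
\[
\mathcal{D}^{(1)}_\varphi(p\parallel q)=\frac{\int_Th(p)(\ell(p)-\ell(q))\,d\mu}{\int_Tu_0h(p)\,d\mu}.
\]
\end{prop}

The proofs are given in Section~\ref{sec:ex}.

\section{Existence Conditions}\label{sec:ex}

Relations between functions or sets are understood up to null sets, and $r$ denotes a fixed element of $\Pm$. If $a>-\infty$, replacing $\varphi$ by $\varphi(\cdot+a)$ does not change \eqref{eq:kappa}, $h$ or $G_\lambda$, so we may take $a=0$. We shall often use
\begin{equation}\label{eq:tangent}
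\ell(y)-\ell(x)=\int_x^y\frac{ds}{h(s)},\qquad \varphi(\ell(x)+v)\ge x+vh(x)\qquad(x,y>0,\ v\in\R).
\end{equation}

A measurable function $k\colon T\to[0,\infty]$ is called \emph{almost integrable} if it is integrable outside a finite union of atoms. Measurable functions are constant on atoms, so for finite-valued $k$ this is the same as integrability.

Given $p$, $q$ and $\alpha$, we write
\[
m=\alpha\ell(p)+(1-\alpha)\ell(q),\qquad F(\lambda)=\int_T\varphi(m+\lambda u_0)\,d\mu .
\]
The function $F$ has the following properties.
\begin{itemize}
\item[(F1)] By monotone convergence, $F$ is non-decreasing and left-continuous, and $F(\lambda)\to\infty$ as $\lambda\to\infty$. By convexity, $F(0)\le1$ for $\alpha\in(0,1)$ and $F(0)\ge1$ for $\alpha\notin[0,1]$.
\item[(F2)] If $F(\kappa)=1$, then $F(\lambda)<1$ for $\lambda<\kappa$ and $F(\lambda)>1$ for $\lambda>\kappa$. This holds because $\varphi$ is strictly increasing where it is positive and finite.
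\item[(F3)] If $\varphi(m+\Lambda u_0)$ is almost integrable, then $F\colon(-\infty,\Lambda]\to[0,\infty]$ is continuous and tends to $0$ at $-\infty$. This follows from dominated convergence, together with the continuity of $\varphi$ on the finitely many exceptional atoms.
\end{itemize}

\subsection{Orders between zero and one}

The space $\Pm$ is completely metrizable. Indeed, on the closed set of non-negative densities the map $p\mapsto\int_{\{p=0\}}r\,d\mu$ is upper semicontinuous by Fatou's lemma, so its zero set $\Pm$ is a $G_\delta$. Hence Baire's theorem applies to $\Pm\times\Pm$.

\begin{prop}\label{prop:inside}
Fix $\alpha\in(0,1)$. The following statements are equivalent:
\begin{itemize}
\item[(i)] $u_0$ is admissible for the order $\alpha$;
\item[(ii)] the pairs for which \eqref{eq:kappa} has a solution $\kappa>0$ form a non-meagre subset of $\Pm\times\Pm$;
\item[(iii)] $\int_Tu_0h(p)\,d\mu<\infty$ for every $p\in\Pm$;
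\item[(iv)] $u_0h$ has linear growth.
\end{itemize}
If they hold, $\mathcal{D}^{(\alpha)}_\varphi$ is continuous on $\Pm\times\Pm$. If they fail, there is a dense $G_\delta$ set of pairs for which the integral in \eqref{eq:kappa} is infinite for all $\kappa>0$ and all orders in $(0,1)$. For finite-valued $\varphi$, the four statements are equivalent to \eqref{eq:VAC}.
\end{prop}

We need two lemmas. The first is a version of the classical acting condition for superposition operators, due to Krasnosel'skii for non-atomic measures (see \cite{Appell}) and given in \cite{Dedagich} for sequences. We prove the form we need.

\begin{lem}\label{lem:act}
Let $G\colon T\times(0,\infty)\to[0,\infty)$ be measurable in $t$, and non-decreasing and left-continuous in $x$.
\begin{itemize}
\item[(a)] If $G$ has linear growth, then $\int_TG(t,f)\,d\mu<\infty$ for every positive integrable $f$.
\item[(b)] Otherwise, for each $\varepsilon>0$ there is $f\ge0$ with $\int_Tf\,d\mu<\varepsilon$ such that $\int_TG(t,k)\,d\mu=\infty$ for every positive, finite, measurable $k\ge f$. In particular, $\int_TG(t,p)\,d\mu=\infty$ for some $p\in\Pm$.
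\end{itemize}
\end{lem}

\begin{proof}
(a) Since $f$ is integrable, $Kfw\le1$ outside finitely many atoms, and there $G(t,f)\le Kf+g$. Thus the finite-valued function $G(t,f)$ is almost integrable, hence integrable.

(b) Enumerate the positive rationals as $x_1,x_2,\dots$, and put
\begin{equation}\label{eq:gK}
g_{K,j}(t)=\max_{i\le j}\,\bigl(G(t,x_i)-Kx_i\bigr)_+\chi_{\{Kx_iw\le1\}}(t),\qquad g_K=\sup_jg_{K,j}.
\end{equation}
By left-continuity, the inequality \eqref{eq:lin} holds with $g=g_K$. Hence $\int_Tg_K\,d\mu=\infty$ for every $K$.

Fix $n\ge1$ and take $K=2^n$. Choose $j$ and a set $S\subseteq\{g_{K,j}>0\}$ of finite measure with $\int_Sg_{K,j}\,d\mu\ge n$. For $t\in S$, let $f_n(t)$ be the first $x_i$ attaining the maximum in \eqref{eq:gK}. On $S$ we have
\[
Kf_nw\le1,\qquad G(t,f_n)=Kf_n+g_{K,j}.
\]
So $d\nu=Kf_n\,d\mu$ is a finite measure on $S$ whose atoms have mass at most $1$. If $\nu(S)\le n+1$, put $E_n=S$. Otherwise split $S$ into countably many pieces of $\nu$-mass at most $1$, and add them one at a time to obtain a set $E_n$ with $n\le\nu(E_n)\le n+1$. In both cases,
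\[
\int_{E_n}f_n\,d\mu\le(n+1)2^{-n},\qquad\int_{E_n}G(t,f_n)\,d\mu\ge n .
\]
For large $N$, the function $f=\sum_{n\ge N}f_n\chi_{E_n}$ has integral $\delta<\min(\varepsilon,1)$. If $k\ge f$, monotonicity gives $\int_TG(t,k)\,d\mu\ge n$ for all $n\ge N$. Finally, take $p=(1-\delta)r+f$.
\end{proof}

The second lemma is a comparison argument of Gronwall type. It turns a bound on the derivative into a bound on a finite displacement.

\begin{lem}\label{lem:comp}
Let $f$ be positive and integrable, let $c=\ell(f)$, and let $\lambda>0$.
\begin{itemize}
\item[(a)] If $u_0h$ has linear growth, then $\varphi(c+\lambda u_0)$ is almost integrable.
\item[(b)] If $a=0$ and $G_\lambda$ has linear growth, then $\varphi(\alpha c-(\alpha-1)\lambda u_0)$ is almost integrable for every $\alpha>1$.
\end{itemize}
\end{lem}

\begin{proof}
Let $G$ be $u_0h$ or $G_\lambda$, with $K$ and $g$ as in \eqref{eq:lin}. For $\tau>0$, the function $y=e^{K\tau}(f+g/K)$ is integrable. Hence $Kyw\le1$ outside finitely many atoms. At such points,
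\begin{equation}\label{eq:gron}
\int_f^y\frac{dx}{G(t,x)}\ge\int_f^y\frac{dx}{Kx+g}=\frac1K\log\frac{Ky+g}{Kf+g}\ge\tau .
\end{equation}

In case (a), take $\tau=\lambda$. The first integral equals $(\ell(y)-c)/u_0$, so $\varphi(c+\lambda u_0)\le y$.

In case (b), take $\tau=\log\alpha$. Where $c\le\lambda u_0$, the function in question is at most $f$. Where $c>\lambda u_0$, inequality \eqref{eq:gron} reads
\[
\log\frac{\ell(y)-\lambda u_0}{c-\lambda u_0}\ge\log\alpha ,
\]
which gives $\varphi(\alpha c-(\alpha-1)\lambda u_0)\le y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inside}]
Lemma~\ref{lem:act} shows that (iii) and (iv) are equivalent.

Assume (iv). Since $m\le\ell(p+q)$, Lemma~\ref{lem:comp}(a) and (F3) show that $F$ is continuous on $\R$. By (F1) it takes the value $1$, so (i) holds.

For continuity, let $(p_n,q_n)\to(p,q)$, with associated functions $F_n$. Every subsequence has a further subsequence that converges almost everywhere and is dominated by an integrable function. Lemma~\ref{lem:comp}(a) and the argument for (F3) then give $F_n(\lambda)\to F(\lambda)$ in $[0,\infty]$ for every $\lambda$. By (F2), the solutions of \eqref{eq:kappa} converge.

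Assume (i). The same subsequence argument shows that $F(0)$ is continuous in $(p,q)$, whatever $u_0$ is. Thus $U=\{(p,q):F(0)<1\}$ is open. By \eqref{eq:N}, there are $0<x<y<1/w_*$ such that $\varphi$ is not affine on $[\ell(x),\ell(y)]$. There is also a set $A$ with $0<\mu(A)<1/y$ and $\mu(T\setminus A)>0$. Any two densities with $p=x$ and $q=y$ on $A$ form a pair in $U$. So $U$ is non-empty, hence non-meagre. On $U$ the solution of \eqref{eq:kappa} is positive, which proves (ii).

Suppose that (iv) fails, and put
\[
\Gamma=\Bigl\{(p,q):\int_Tu_0h(p\wedge q)\,d\mu=\infty\Bigr\},\qquad p\wedge q=\min(p,q).
\]
The function $h$ is lower semicontinuous. By Fatou's lemma the integral is lower semicontinuous in $(p,q)$, so $\Gamma$ is a $G_\delta$. Take $f$ as in Lemma~\ref{lem:act}(b), with integral $\delta<1$ as small as we please. For any $(p,q)$, the pair $((1-\delta)p+f,(1-\delta)q+f)$ lies in $\Gamma$, and each density has moved by at most $2\delta$. Thus $\Gamma$ is dense. For a pair in $\Gamma$ and any order in $(0,1)$, we have $m\ge\ell(p\wedge q)$. By \eqref{eq:tangent},
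\[
F(\lambda)\ge\lambda\int_Tu_0h(p\wedge q)\,d\mu=\infty\qquad\text{for all }\lambda>0 .
\]
Hence (ii) fails.

Finally, let $\varphi$ be finite-valued. Lemma~\ref{lem:comp}(a) with $f=\varphi(c)+r$ shows that (iv) implies \eqref{eq:VAC}. Conversely, \eqref{eq:VAC} implies (iii), since $u_0h(p)\le\varphi(\ell(p)+u_0)$.
\end{proof}

\subsection{The remaining orders}

For $\alpha\notin[0,1]$ the solution of \eqref{eq:kappa} is non-positive. The function $u_0$ now has to be large enough, whereas in Proposition~\ref{prop:inside} it had to be small enough.

\begin{prop}\label{prop:outside}
Fix $\alpha\notin[0,1]$. Then $u_0$ is admissible for the order $\alpha$ if, and only if, $a>-\infty$ and $G_\lambda$ has linear growth for every $\lambda>0$.
\end{prop}

For necessity it is not enough to make $F$ infinite somewhere, because $F$ might reach $\infty$ continuously. We shall make it jump over the value $1$. The idea of using different shifts on a sequence of sets comes from the proof of \cite[Proposition~3]{VAC}. The next lemma supplies the sets.

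\begin{lem}\label{lem:small}
Let $k,k'\colon T\to[0,\infty]$ be measurable. Suppose that $k'$ is almost integrable and $k$ is not. Then for each $\eta>0$ there is a set $E$ with $\int_Ek'\,d\mu<\eta$ and $\int_Ek\,d\mu=\infty$.
\end{lem}

\begin{proof}
After discarding finitely many atoms, we may assume that $k'$ is integrable. If $Z=\{k=\infty\}$ is not a finite (possibly empty) union of atoms, it contains infinitely many disjoint sets of positive measure, and one of them will do. Otherwise discard $Z$ too, so that $k$ is finite and not integrable. Let $T_n\uparrow T$ be sets of finite measure. The complements of the sets $T_n\cap\{k\le n\}$ decrease to a null set, and $k$ has infinite integral on each of them. Take $n$ large.
\end{proof}

We also use a simple construction. Suppose that $p\in\Pm$, that $\int_Bp\,d\mu<1$, and that a function $q$ with $0<q\le p$ is given on $B$. Setting $q=\gamma p$ outside $B$, for a suitable constant $\gamma\ge1$, yields an element of $\Pm$. We call this \emph{completing} $q$.

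\begin{proof}[Proof of Proposition~\ref{prop:outside}]
By symmetry we may assume that $\beta=\alpha-1>0$.

\emph{Sufficiency.} Take $a=0$. Then $\ell(q)>0$, so $m\le\alpha\ell(p)$. By Lemma~\ref{lem:comp}(b), $\varphi(m-su_0)$ is almost integrable for every $s>0$. By (F1) and (F3), $F$ is continuous on $(-\infty,0]$, tends to $0$ at $-\infty$, and satisfies $F(0)\ge1$. Hence it takes the value $1$.

\emph{Necessity of $a>-\infty$.} Suppose that $a=-\infty$. Fix $p\in\Pm$, put $c=\ell(p)$, and choose disjoint sets $S_0,S_1,\dots$ of finite positive measure. For $n\ge1$, define on $S_n$
\[
q=\varphi(c-v),\qquad v=\beta^{-1}\bigl(nu_0+|\ell(2/\mu(S_n))-c|\bigr).
\]
Then $0<q\le p$, and we complete $q$. On $S_n$ we have $m=c+\beta v$, so $\varphi(m-nu_0)\ge2/\mu(S_n)$. Thus $F(-n)\ge2$ for all $n\ge1$, and \eqref{eq:kappa} has no solution.

\emph{Necessity of linear growth.} Let $a=0$, and suppose that $G_\lambda$ does not have linear growth for some $\lambda>0$. By Lemmas~\ref{lem:act}(b) and~\ref{lem:small}, there are $p\in\Pm$ and a set $S$ such that, with $c=\ell(p)$,
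\[
S\subseteq\{c>\lambda u_0\},\qquad\int_Sp\,d\mu<1,\qquad\int_S(c-\lambda u_0)h(p)\,d\mu=\infty .
\]
Put $s_0=\beta\lambda/2$, and define
\[
k_s=\varphi\bigl((1+\beta/2)c-su_0\bigr)\ \text{ on }S,\qquad k_s=0\ \text{ outside }S .
\]
These functions are non-increasing in $s\in\R$. By \eqref{eq:tangent}, $k_{s_0}\ge(\beta/2)(c-\lambda u_0)h(p)$ on $S$. The right side is finite-valued and not integrable on $S$, so $k_{s_0}$ is not almost integrable. Let
\[
s^*=\sup\{s:k_s\text{ is not almost integrable}\}\in[s_0,\infty].
\]

\emph{Case} 1: $s^*=\infty$. Put $q=\varphi(c/2)$ on $S$ and complete $q$. Then $m=(1+\beta/2)c$ on $S$, and $F$ is identically infinite.

\emph{Case} 2: $s^*<\infty$. Put
\[
\eta=1-\int_T\varphi(c-s^*u_0)\,d\mu>0,\qquad\delta_n=s_0/n .
\]
Lemma~\ref{lem:small} gives sets $B_n\subseteq S$, $n\ge1$, with
\[
\int_{B_n}k_{s^*+\delta_n}\,d\mu<2^{-n}\eta,\qquad\int_{B_n}k_{s^*-\delta_n}\,d\mu=\infty .
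\]
On $B=\bigcup_nB_n$ define
\[
\theta(t)=\inf\{\delta_n:t\in B_n\},\qquad q=\varphi\bigl(c/2+\theta u_0/\beta\bigr).
\]
Since $0\le\theta u_0/\beta\le\lambda u_0/2<c/2$, we have $0<q\le p$ on $B$. Complete $q$. Then $m=(1+\beta/2)c-\theta u_0$ on $B$. Outside $B$ we have $q\ge p$, and so $m\le c$.

By the continuity of $\varphi$, on $B$ we have
\[
\varphi(m-s^*u_0)=\sup_nk_{s^*+\delta_n}\chi_{B_n}.
\]
Consequently,
\[
F(-s^*)\le\sum_n\int_{B_n}k_{s^*+\delta_n}\,d\mu+\int_T\varphi(c-s^*u_0)\,d\mu<1 .
\]
If $s<s^*$, choose $n$ with $s+\delta_n\le s^*-\delta_n$. On $B_n$ we have $\theta\le\delta_n$, and therefore $\varphi(m-su_0)\ge k_{s^*-\delta_n}$. Thus $F(-s)=\infty$. The non-decreasing function $F$ omits the value $1$.
\end{proof}

We now turn to the limit orders.

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Put $c=\ell(p)$, $v=\ell(p)-\ell(q)$ and $N=\int_Tu_0h(p)\,d\mu$. By Proposition~\ref{prop:inside}, $0<N<\infty$. For $\xi\in\R$ and $0<s\le1$, let
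\[
z=\xi u_0-v,\qquad Q_s=\frac{\varphi(c+sz)-p}{s}.
\]
If $F$ corresponds to the order $\alpha=1-s$, then $\int_TQ_s\,d\mu=(F(s\xi)-1)/s$. By convexity, as $s\downarrow0$ the functions $Q_s$ decrease to
\[
Q_0=h(p+)z_+-h(p)z_-,
\]
where $h(x+)$ is the right limit of $h$ at $x$.

We have $Q_s\le Q_1\le\varphi(\ell(q)+\xi u_0)$, which is almost integrable by Lemma~\ref{lem:comp}(a). On the finitely many exceptional atoms, $Q_s$ is finite for small $s$. Hence $Q_s$ has an integrable positive part for small $s$, and monotone convergence gives
\[
\int_TQ_s\,d\mu\ \downarrow\ J(\xi):=\int_TQ_0\,d\mu\in[-\infty,\infty).
\]
It follows that
\begin{equation}\label{eq:J}
\begin{aligned}
J(\xi)<0&\ \Longrightarrow\ \kappa(1-s)>s\xi\ \text{ for small }s,\\
J(\xi)>0&\ \Longrightarrow\ \kappa(1-s)<s\xi\ \text{ for small }s.
\end{aligned}
\end{equation}

Note that $|z_--v_+|\le|\xi|u_0$. If \eqref{eq:finite} fails, then $J\equiv-\infty$, and \eqref{eq:J} gives $\kappa(1-s)/s\to\infty$. If \eqref{eq:finite} holds, then $J$ is finite, and $J(\xi')-J(\xi)\ge(\xi'-\xi)N$ for $\xi'>\xi$. So there is a real $\xi^*$ such that $J$ is negative to its left and positive to its right. By \eqref{eq:J}, $\kappa(1-s)/s\to\xi^*$.

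If $h$ is continuous, then $J(\xi)=\xi N-\int_Th(p)v\,d\mu$. The last integral is well defined because $h(p)v\ge p-q$. This gives the stated formula in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The criterion is part of Proposition~\ref{prop:inside}. If $\mu(T_c)>0$, inequality \eqref{eq:lin} for $u_0h$ at one point of $T_c$ gives $\limsup_{x\to\infty}h(x)/x<\infty$.

Conversely, put $u_0=r/h(1/w)$ on the atoms and $u_0=\min(1,r)$ on $T_c$. On the atoms, $u_0h(x)\le r$ for $x\le1/w$. If $\mu(T_c)>0$, the hypothesis gives $h(x)\le C(1+x)$ for some $C$, so $u_0h(x)\le Cx+Cr$ on $T_c$. Thus $u_0h$ has linear growth.

(b) The criterion is Proposition~\ref{prop:outside}. Take $a=0$. Suppose that $u_0$ is admissible and $\mu(T_c)>0$. For some $\lambda>0$, the set $\{t\in T_c:2\lambda u_0(t)\le\ell(1)\}$ has positive measure. On this set $G_0(x)\le2G_\lambda(t,x)$ for $x\ge1$. Hence $\limsup_{x\to\infty}G_0(x)/x<\infty$.

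Conversely, put $u_0=i\,\ell(1/w_i)$ on $A_i$ and $u_0=1$ on $T_c$. Fix $\lambda>0$. On $A_i$ with $i\ge1/\lambda$, the function $G_\lambda$ vanishes for $x\le1/w_i$. On the finitely many other atoms it is bounded in that range. If $\mu(T_c)>0$, the hypothesis shows that $G_0(x)/x$ is bounded on every interval $[\delta,\infty)$ with $\delta>0$. On $T_c$ we have $G_\lambda\le G_0$, and $G_\lambda=0$ for small $x$, so $G_\lambda\le Kx$ for some $K$. Thus $G_\lambda$ has linear growth.

(c) By Propositions~\ref{prop:limit} and~\ref{prop:inside}, $u_0$ is admissible for the order $1$ exactly when $u_0h$ has linear growth and \eqref{eq:finite} holds for all pairs. We show that the latter is equivalent to $a>-\infty$ together with linear growth of $G_0$.

If these two conditions hold, the integrand in \eqref{eq:finite} is at most $G_0(p)$, which is integrable by Lemma~\ref{lem:act}(a). If $a=-\infty$, fix $p$ and disjoint sets $S_0,S_1,\dots$ of finite positive measure. Put $q=\varphi(\ell(p)-1/(\mu(S_n)h(p)))$ on $S_n$ for $n\ge1$, and complete $q$. Each of these sets contributes $1$ to \eqref{eq:finite}, which therefore fails. If $a=0$ and $G_0$ does not have linear growth, Lemmas~\ref{lem:act}(b) and~\ref{lem:small} give $p$ and $S$ with $\int_Sp\,d\mu<1$ and $\int_SG_0(p)\,d\mu=\infty$. Put $q=\varphi(\ell(p)/2)$ on $S$ and complete $q$. Again \eqref{eq:finite} fails.

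If $a>-\infty$ and $G_0$ has linear growth, take $u_0=\ell(r)-a$. Then $u_0h(p)\le G_0(\max(p,r))$ is integrable for each $p\in\Pm$, so $u_0h$ has linear growth.

The last two assertions of the theorem follow from (a)--(c) and the inequalities $G_\lambda\le G_0\le G_1+u_0h$.
\end{proof}

\subsection{Non-atomic case}

Let $\mu$ be non-atomic. Define the convex function
\[
\Psi(s)=\sup_{x>0}\bigl(sh(x)-x\bigr)\in[0,\infty],\qquad s\ge0 .
\]
The Orlicz space $L^\Psi$ consists of the measurable functions $u$ for which
\[
\|u\|_\Psi=\inf_{K>0}K\Bigl(1+\int_T\Psi(|u|/K)\,d\mu\Bigr)
\]
is finite (see \cite{Musielak}). It reduces to $\{0\}$ when $\limsup_{x\to\infty}h(x)/x=\infty$.

This space describes the admissible functions. Its norm also gives the exact comparison with Zhang's divergence \cite{Zhang}, which in the present notation is
\[
\mathcal{Z}^{(\alpha)}_\varphi(p\parallel q)=\frac{1-F(0)}{\alpha(1-\alpha)} .
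\]

\begin{prop}\label{prop:orlicz}
Let $\mu$ be non-atomic and $\alpha\in(0,1)$. A positive function $u_0$ is admissible if, and only if, $u_0\in L^\Psi$. In this case,
\[
\mathcal{Z}^{(\alpha)}_\varphi(p\parallel q)\le\|u_0\|_\Psi\,\mathcal{D}^{(\alpha)}_\varphi(p\parallel q)\qquad\text{for all }p,q\in\Pm ,
\]
and $\|u_0\|_\Psi$ cannot be replaced by a smaller constant.
\end{prop}

\begin{proof}
For $G=u_0h$ and $w=0$, the least function that can serve in \eqref{eq:lin} is $g_K=K\Psi(u_0/K)$. This proves the first assertion.

Let $u_0\in L^\Psi$. We first show that
\begin{equation}\label{eq:norm}
\sup_{p\in\Pm}\int_Tu_0h(p)\,d\mu=\|u_0\|_\Psi ,
\end{equation}
which is an analogue of the classical equality of the Orlicz and Amemiya norms. For $\sigma>0$, let $V(\sigma)$ be the supremum of $\int_Tu_0h(f)\,d\mu$ over positive $f$ with $\int_Tf\,d\mu\le\sigma$. Since $h$ is non-decreasing, the left side of \eqref{eq:norm} is $V(1)$. The inequality $u_0h(f)\le Kf+g_K$ shows that $V$ is finite and that $V(1)\le\|u_0\|_\Psi$.

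Lyapunov's theorem \cite[Theorem~5.5]{Rudin} states that finitely many finite non-atomic measures have a convex joint range. So, given positive integrable $f_1,f_2$ and $\theta\in(0,1)$, some set $E$ carries the fraction $\theta$ of the integrals of $f_1$, $f_2$, $u_0h(f_1)$ and $u_0h(f_2)$. Using $f_1\chi_E+f_2\chi_{T\setminus E}$, we see that $V$ is concave. Let $K_0\ge0$ be a supergradient of $V$ at $1$. For $K>K_0$ and every positive integrable $f$,
\[
\int_T\bigl(u_0h(f)-Kf\bigr)\,d\mu\le V(1)-K_0 .
\]
Take $f$ equal to the maximizer in \eqref{eq:gK} on a set $S\subseteq\{g_{K,j}>0\}$ of finite measure, and equal to $\varepsilon r$ elsewhere. Letting $\varepsilon\downarrow0$, and then taking the supremum over $S$ and $j$, we get $\int_Tg_K\,d\mu\le V(1)-K_0$. Hence $\|u_0\|_\Psi\le K+V(1)-K_0$, and $K\downarrow K_0$ proves \eqref{eq:norm}.

Now let $\kappa$ solve \eqref{eq:kappa}, and put $p_\alpha=\varphi(m+\kappa u_0)\in\Pm$. Applying \eqref{eq:tangent} at $\varphi(m)\ge p\wedge q$ and at $p_\alpha$ yields
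\begin{equation}\label{eq:two}
\kappa\int_Tu_0h(p\wedge q)\,d\mu\le1-F(0)\le\kappa\int_Tu_0h(p_\alpha)\,d\mu .
\end{equation}
The right inequality and \eqref{eq:norm} give the stated bound.

For sharpness, fix $p\in\Pm$, and choose $0<x<y$ such that $\varphi$ is not affine on $[\ell(x),\ell(y)]$. Take sets $E_n$ of small positive measure, with $\mu(E_n)\to0$. Let $p_n,q_n\in\Pm$ be equal to $x$ and $y$, respectively, on $E_n$, and proportional to $p$ elsewhere. Both sequences converge to $p$, and each pair has $F(0)<1$, hence $\kappa>0$. By the left inequality in \eqref{eq:two} and lower semicontinuity, any valid constant is at least $\int_Tu_0h(p)\,d\mu$. Now use \eqref{eq:norm}.
\end{proof}

Theorem~\ref{thm:main}(c) also simplifies for non-atomic $\mu$, since the function $g_K$ associated with $G_0$ is constant. Linear growth of $G_0$ means that $G_0(x)/x$ is bounded on $[1,\infty)$ if $\mu(T)<\infty$, and on $(0,\infty)$ if $\mu(T)=\infty$.

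\begin{example}
Consider the Kaniadakis exponential with parameter $k\in(0,1]$, for which $u_0=1$ was shown in \cite{VAC} to satisfy \eqref{eq:VAC}. Here $\ell(x)=(x^k-x^{-k})/(2k)$ and $h(x)=2x/(x^k+x^{-k})$. We have $h(x)\le\min(x,2x^{1-k})$ for all $x$, and $h(x)\ge x^{1-k}$ for $x\ge1$. Thus $\Psi=0$ on $[0,1]$, and
\[
(s/2)^{1/k}\le\Psi(s)\le(2s)^{1/k}\qquad\text{for }s\ge2 .
\]
For non-atomic $\mu$ and orders in $(0,1)$, the admissible functions are therefore the positive elements of $L^{1/k}+L^\infty$. Since $a=-\infty$, no other order has an admissible function.
\end{example}

\subsection{Purely atomic case}

Let $\mu$ be purely atomic, and write $u_{0,i}$ for the value of $u_0$ on $A_i$.

\begin{prop}\label{prop:atomic}
A positive sequence $\{u_{0,i}\}$ is admissible for the orders in $(0,1)$ if, and only if, for some $K>0$,
\begin{equation}\label{eq:atomic}
\sum_iw_i\sup_{0<x\le1/(Kw_i)}\bigl(u_{0,i}h(x)-Kx\bigr)<\infty .
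\end{equation}
For the counting measure on $\mathbb N$, this holds exactly when $\sum_i\Psi_1(u_{0,i}/K)<\infty$ for some $K>0$, where $\Psi_1(s)=\sup_{0<x\le1}(sh(x)-x)$. For the same measure, a sequence admissible for all real orders exists exactly when $a>-\infty$ and $\limsup_{x\downarrow0}G_0(x)/x<\infty$.
\end{prop}

\begin{proof}
The suprema in \eqref{eq:atomic} are non-negative, so this condition restates the linear growth of $u_0h$.

Let $w_i=1$. In both conditions we may assume $K\ge1$, and then the condition on $\Psi_1$ implies \eqref{eq:atomic}. Conversely, taking $x=1/K$ in \eqref{eq:atomic} shows that $M=\sup_iu_{0,i}<\infty$. For $1/K\le x\le1$ we have $u_{0,i}h(x)\le KMh(1)x$. So, with $K'=\max(K,KMh(1))$, the number $K'\Psi_1(u_{0,i}/K')$ is at most the $i$th term of \eqref{eq:atomic}.

Finally, the function $g_K$ associated with $G_0$ is constant. It is summable only if it vanishes, that is, if $G_0(x)\le Kx$ for $x\le1/K$. Apply Theorem~\ref{thm:main}(c).
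\end{proof}

\begin{example}
The Tsallis exponential of index $\rho>0$ has $h(x)=x^\rho$. Let $\mu$ be any measure satisfying \eqref{eq:N}.

If $\rho<1$, then $a>-\infty$ and $G_0(x)=x/(1-\rho)$. Every positive $u_0$ is admissible for the orders outside $[0,1]$. For the orders in $[0,1]$, admissibility is equivalent to $u_0\in L^{1/(1-\rho)}$. Sufficiency follows from H\"older's inequality and Proposition~\ref{prop:inside}(iii). Necessity follows from Lemma~\ref{lem:comp}(a), since
\[
((1-\rho)u_0)^{1/(1-\rho)}=\varphi(a+u_0)\le\varphi(\ell(r)+u_0).
\]

If $\rho\ge1$, then $a=-\infty$, and only orders in $(0,1)$ can have admissible functions. For $\rho=1$, Proposition~\ref{prop:inside}(iii) gives the condition $u_0\in L^\infty$. For $\rho>1$, the measure must be purely atomic. By convexity, the $i$th term of \eqref{eq:atomic} is then $(u_{0,i}w_i^{1-\rho}K^{-\rho}-1)_+$, so the condition is $\sup_iu_{0,i}w_i^{1-\rho}<\infty$. In particular, $u_0=1$ is admissible exactly when $\inf_iw_i>0$.
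\end{example}

\begin{example}
Let $\mu$ be the counting measure on $\mathbb N$. Put $\varphi(u)=0$ for $u\le0$ and $\varphi(u)=e^{-1/u}$ for $0<u\le1/2$, and continue $\varphi$ along its tangent line at $1/2$. By Theorem~\ref{thm:main}, every order other than $0$ and $1$ has an admissible sequence. However, $G_0(x)/x=\log(1/x)$ for small $x$. So no sequence is admissible for both of the orders $1/2$ and $2$, and none is admissible for the order $1$.
\end{example}

\section{Conclusions}

Under the non-degeneracy assumption \eqref{eq:N}, we have characterized the functions $u_0$ for which the generalized R\'enyi divergence is defined on all pairs of positive densities, for each real order and each $\sigma$-finite measure. For orders in $(0,1)$, the divergence is either defined everywhere and continuous, or positive only on a meagre set of pairs. For all other orders, the deformed exponential must vanish on a half-line. Purely atomic measures impose no further restriction on $\varphi$ when a single order outside $\{0,1\}$ is considered. They can impose one for the limit orders, and when one function $u_0$ has to serve all orders.

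\end{document}
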